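# A Short Proof of the Cumulative Safety Violation Bound in Safe Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimizer that occasionally tries unsafe inputs needs a guarantee on the total violation it incurs. For their algorithm HdSafeBO, Wei, Yi, Li, Soedarmadji and Sui bound the expected cumulative violation by $(1-\alpha)\sqrt{C_1T\beta^c_T\gamma_T}$. Their argument uses a confidence band that holds at all inputs and times with probability $1-\delta$. We prove the bound, with the same constants, without a confidence band, a tail estimate or a union bound. One integration by parts and the Cauchy–Schwarz inequality control each round, and the usual determinant identity sums the rounds. The conclusion holds with probability one. The same lines give a bound free of the factor $\beta^c_T$, valid also on infinite domains. We also show that a restriction on the confidence scalar, used tacitly in the original proof, cannot be dropped.

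## 1 Introduction

When a controller is tuned on a physical system, every trial carries some risk. Safe Bayesian optimization manages this risk by modeling an unknown safety function $g$ as a Gaussian process (GP) and evaluating only inputs that pass a test based on the posterior. HdSafeBO [1], designed for high-dimensional control, uses a test under which each trial is safe with posterior probability at least $\alpha$. Its main guarantee [1, Theorem 4.2] bounds the expected sum of the violations over $T$ trials.

The proof in [1], which is the only one we know, has five ingredients:

1. a Gaussian tail estimate;
2. a union bound over inputs and times, which yields a confidence band;
3. a step-wise safety proposition;
4. a decomposition of each violation around the upper confidence bound, combining the band with that proposition;
5. a bound on the sum of the posterior standard deviations.

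In this paper, we replace the first four ingredients by a two-line computation with one standard normal variable. The idea is that an expectation bound needs only the *average* depth of a violation, given that one occurs. Measured in posterior standard deviations, this average satisfies a quadratic inequality, because a mean is at most a root mean square. The fifth ingredient is where the information gain enters. We keep it and include its short proof, so that no lemma of [1] or [2] is assumed. The whole argument is in Appendices A.1 and A.2.

## 2 Related Work

### 2.1 Safe Bayesian Optimization

SafeOpt [3] uses lower confidence bounds to avoid all unsafe trials with high probability. Other methods accept violations and bound their sum, including CONFIG [4] and the algorithm of Lu and Paulson [5]. Their analyses, like that of [1], follow Srinivas et al. [2] in charging each round the width of a confidence interval. The bound of [1] has the additional factor $1-\alpha$, which rewards a cautious test. Our proof keeps this factor.

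### 2.2 Expected Losses under Gaussian Posteriors

The tools we use are classical. The bound on the sum of posterior variances is due to Srinivas et al. [2, Lemmas 5.3 and 5.4]. Wang, Zhou and Jegelka [6, Theorem 3.1] bound each conditional expected regret by a multiple of the posterior standard deviation and sum without a confidence event. We follow that scheme for violations. Inatsu et al. [7] bound an expected misclassification loss in level set estimation by $O(\sqrt{T\gamma_T})$, on finite or infinite domains.

Our one-variable estimate is a form of Birnbaum's inequality for Mills' ratio [8, 9], and its derivation from a second moment is also classical. The integration by parts is a case of Stein's identity [10]. Our contribution is the observation that this estimate yields the theorem of [1], including its constants and the factor $1-\alpha$, and makes the confidence band unnecessary.

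## 3 Problem Formulation

An algorithm seeks to maximize $f:\mathcal X\to\mathbb R$ subject to $g\ge0$. It starts from a given dataset $\mathcal D_0$ of noisy observations, on which all probabilities are conditioned. In round $t$ it selects $\boldsymbol x_t$ and observes noisy values of $f(\boldsymbol x_t)$ and $g(\boldsymbol x_t)$. We write $a_+=\max(a,0)$, and $\phi,\Phi$ for the standard normal density and distribution function.

**Assumption 3.1.** The function $g$ is drawn from a centered GP whose kernel satisfies $k(\boldsymbol x,\boldsymbol x)\le1$. Its observations carry i.i.d. $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. The two functions, the noise variables and the algorithm's internal randomness are independent.

This is the model of [1] with its conventions written out. The normalization of $k$ comes from [2, Section 2.1], whose variance bound and constant $C_1$ are used in [1].

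Let $\mu_{t-1}$ and $\sigma_{t-1}^2$ be the posterior mean and variance of $g$ before round $t$, and put $m_t=\mu_{t-1}(\boldsymbol x_t)$ and $s_t=\sigma_{t-1}(\boldsymbol x_t)$. Let $\mathcal H_t$ be the history once $\boldsymbol x_t$ has been selected but not yet evaluated. Then

$$g(\boldsymbol x_t)\mid\mathcal H_t\ \sim\ \mathcal N(m_t,s_t^2),\qquad 0\le s_t\le1. \tag{1}$$

**The algorithm.** Fix a safety level $\alpha\in[0,1)$ and real scalars $\beta_t$ with $\Phi(\beta_t)\le1-\alpha$. HdSafeBO maximizes an acquisition function over those points of a trust region at which $\mu_{t-1}+\beta_t\sigma_{t-1}\ge0$. Hence every sample satisfies

$$m_t+\beta_ts_t\ge0. \tag{2}$$

We use nothing else about the algorithm. As in [1, Theorem 4.2], the embedding is the identity. An exact isometric embedding changes nothing when the kernel depends only on distance, since it preserves all kernel matrices.

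**The violation.** Define

$$v_t=(-g(\boldsymbol x_t))_+,\qquad V_T=\sum_{t=1}^Tv_t,\qquad W_T=\sum_{t=1}^T\mathbb E[v_t\mid\mathcal H_t].$$

Thus $\mathbb E[V_T]=\mathbb E[W_T]$. The algorithm is undefined when no candidate passes the test. In that case we end the run and set $v_t=s_t=0$ in the remaining rounds.

**The information gain.** For points $\boldsymbol x_1,\dots,\boldsymbol x_n$, let $\boldsymbol K_n=[k(\boldsymbol x_i,\boldsymbol x_j)]_{i,j\le n}$. The maximum information gain is

$$\gamma_T=\sup\tfrac12\log\det(\boldsymbol I+\sigma^{-2}\boldsymbol K_n),$$

where the supremum is over all lists of $n\le T$ points of $\mathcal X$. Repetitions are allowed, because the algorithm may revisit a point.

## 4 Safety Violation without Confidence Bands

### 4.1 Average depth of a violation

Among posteriors with a given variance that pass (2), the worst one meets it with equality. In units of $s_t$, its violation is $(\beta_t-Z)_+$ for a standard normal $Z$, and this is positive with probability $\Phi(\beta_t)$. We first compare the mean of this violation with its probability.

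**Proposition 4.1** (Birnbaum's inequality). *Let $Z\sim\mathcal N(0,1)$, $\beta\in\mathbb R$ and $c>0$. If $c(c-\beta)\ge1$, then*

$$\mathbb E[(\beta-Z)_+]\le c\,\Phi(\beta).$$

Round $t$ therefore costs at most $c(1-\alpha)s_t$ in conditional expectation. Summing over the rounds gives the main result.

**Theorem 4.2.** *Suppose that Assumption 3.1 holds, that $\Phi(\beta_t)\le1-\alpha$ for $t\le T$, and that the samples satisfy (2). Put $C_1=8/\log(1+\sigma^{-2})$.*

*(a) Let $\mathcal X$ be finite, $\delta\in(0,1)$ and $\beta^c_T=2\log\big(|\mathcal X|T^2\pi^2/(6\delta)\big)$. If $\beta_t\le\sqrt{\beta^c_T}$ for $t\le T$, then*

$$\mathbb E[V_T]\le(1-\alpha)\sqrt{C_1T\beta^c_T\gamma_T}. \tag{3}$$

*(b) For any $\mathcal X$ and any $\alpha\in(0,1)$, with no further condition on $\beta_t$,*

$$\mathbb E[V_T]\le(1-\alpha)\,\frac{1+\big(\Phi^{-1}(1-\alpha)\big)_+}{2}\,\sqrt{C_1T\gamma_T}. \tag{4}$$

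*In both parts, $W_T$ obeys the same bound with probability one.*

Part (a) is the theorem of [1], where (3) is asserted with probability at least $1-\delta$. The expectation there may be read as an ordinary one or, following the proof, as the sum $W_T$ of the step-wise conditional expectations. Theorem 4.2 covers both readings with no failure probability. Since $V_T\ge0$, it also bounds $\mathbb E[V_T\mathbf 1_A]$ for every event $A$, including the event that the confidence band holds.

Part (b) comes from a different choice of $c$ in the same proof. For $\alpha\ge\frac12$ it reads $\mathbb E[V_T]\le\frac12(1-\alpha)\sqrt{C_1T\gamma_T}$, which improves (3) by the factor $2\sqrt{\beta^c_T}$.

Removing the band also avoids a difficulty in the original argument. With $\xi=m_t+\beta_ts_t-g(\boldsymbol x_t)$, the proof of [1, Lemma A.2] replaces $\mathbb E[\xi_+]$ by the random variable $(1-\alpha)\xi_+$ and then applies the band. The direct repair is to apply the band first, but this bounds only the part of the expectation on which the band holds.

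### 4.2 The range of the confidence scalar

The condition $\beta_t\le\sqrt{\beta^c_T}$ does not appear in the statement in [1]. The proof of its Lemma A.2 uses the stronger condition $\beta_t\le\sqrt{\beta^c_t}$, when it bounds $m_t+\beta_ts_t$ by $m_t+\sqrt{\beta^c_t}\,s_t$.

Our condition follows from $\Phi(\beta_t)\le1-\alpha$ unless

$$\alpha<\Phi\big(-\sqrt{\beta_T^c}\big)\le\tfrac12e^{-\beta^c_T/2}=\frac{3\delta}{\pi^2|\mathcal X|T^2}.$$

It therefore matters only when almost no safety is requested. Without it, (3) is false under each of the readings above.

**Proposition 4.3.** *There are an instance of Assumption 3.1, parameters $T,\delta,\alpha$, and scalars with $\Phi(\beta_t)=1-\alpha$ for which HdSafeBO has the following property. For every event $A$ of probability at least $1-\delta$, both $\mathbb E[V_T\mathbf 1_A]$ and $\mathbb E[W_T\mathbf 1_A]$ exceed the right side of (3).*

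This proposition only explains the hypothesis. It is not used in the proof of Theorem 4.2.

## 5 Conclusion

The cumulative violation bound of HdSafeBO follows from a second-moment identity for one normal variable and the standard bound on posterior variances. The proof applies to any sampling rule that respects the safety test, whatever its acquisition function or trust region. It also shows that the factor $\sqrt{\beta^c_T}$ can be replaced by a constant depending only on $\alpha$.

**Limitations.** Like the original theorem, our result concerns expected violations and does not assert the same bound for the realized $V_T$. It assumes a correctly specified GP and one evaluation per round. It does not cover refitted hyperparameters, batch evaluations or approximate isometries, all of which occur in the experiments of [1].

## Appendix A: Theoretical Analysis

### A.1 Proof of Proposition 4.1

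Let $w=(\beta-Z)_+$ and $r=\mathbb E[w]/\Phi(\beta)$. Since $w^2=w(\beta-Z)$ and $-z\phi(z)=\phi'(z)$, integration by parts gives

$$\mathbb E[w^2]=\beta\,\mathbb E[w]+\int_{-\infty}^{\beta}(\beta-z)\phi'(z)\,dz=\beta\,\mathbb E[w]+\Phi(\beta).$$

As $\Pr(w>0)=\Phi(\beta)$, Cauchy–Schwarz gives $(\mathbb E[w])^2\le\Phi(\beta)\,\mathbb E[w^2]$. Dividing by $\Phi(\beta)^2$, we obtain

$$r(r-\beta)\le1.$$

Both $c$ and $c-\beta$ are positive, so $r>c$ would imply $r(r-\beta)>c(c-\beta)\ge1$. Hence $r\le c$. ∎

### A.2 Proof of Theorem 4.2

For (a), take $c=2\sqrt{\beta^c_T}$, so that $c(c-\beta_t)\ge2\beta^c_T\ge4\log(\pi^2/6)>1$. For (b), take $c=1+(\Phi^{-1}(1-\alpha))_+$, so that $c\ge1$ and $c-\beta_t\ge1$. In either case,

$$\mathbb E[v_t\mid\mathcal H_t]\ \le\ s_t\,\mathbb E[(\beta_t-Z)_+]\ \le\ c\,(1-\alpha)\,s_t, \tag{5}$$

where the first inequality uses (1) and (2), and the second uses Proposition 4.1 and $\Phi(\beta_t)\le1-\alpha$.

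It remains to sum the $s_t$, as in [2]. Fix the realized points $\boldsymbol x_1,\dots,\boldsymbol x_n$, $n\le T$, and let $\boldsymbol k_t=[k(\boldsymbol x_i,\boldsymbol x_t)]_{i<t}$. By the Schur complement formula, appending $\boldsymbol x_t$ multiplies $\det(\boldsymbol I+\sigma^{-2}\boldsymbol K_{t-1})$ by

$$1+\sigma^{-2}\big[k(\boldsymbol x_t,\boldsymbol x_t)-\boldsymbol k_t^\top(\boldsymbol K_{t-1}+\sigma^2\boldsymbol I)^{-1}\boldsymbol k_t\big].$$

The bracket is the posterior variance at $\boldsymbol x_t$ computed without $\mathcal D_0$, so it is at least $s_t^2$. Therefore

$$(1+\sigma^{-2})^{\sum_ts_t^2}\ \le\ \prod_{t=1}^n(1+\sigma^{-2}s_t^2)\ \le\ \det(\boldsymbol I+\sigma^{-2}\boldsymbol K_n)\ \le\ e^{2\gamma_T},$$

where the first step is Bernoulli's inequality for the exponents $s_t^2\in[0,1]$. Taking logarithms gives $\sum_ts_t^2\le C_1\gamma_T/4$. By (5) and Cauchy–Schwarz, with probability one,

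$$W_T\ \le\ c\,(1-\alpha)\Big(T\sum_{t=1}^Ts_t^2\Big)^{1/2}\ \le\ (1-\alpha)\,\frac c2\,\sqrt{C_1T\gamma_T}.$$

For the two choices of $c$, this is the right side of (3) and of (4), respectively. Taking expectations completes the proof. ∎

### A.3 Proof of Proposition 4.3

Let $\mathcal X=\{\boldsymbol x\}$ and $k(\boldsymbol x,\boldsymbol x)=\sigma^2=1$. Let $\mathcal D_0$ consist of one trial with observed safety value $1$. Then $G=g(\boldsymbol x)$ has law $\mathcal N(\frac12,\frac12)$, so $\mathbb E[G^2]<1$. Put $\eta=\mathbb E[(-G)_+]\in(0,1)$ and $\delta=\eta^2/9$. Here $\gamma_T=\frac12\log(1+T)$ and $\beta^c_T=O(\log T)$, so we can fix $T$ with

$$\sqrt{C_1T\beta^c_T\gamma_T}<\eta T/3. \tag{6}$$

Set $\beta_t=b$ for all $t$ and $\alpha=1-\Phi(b)$, and use the same $G$ and the same noise for every $b$. The trust region always contains its center $\boldsymbol x$, and the posterior variances are positive. For each outcome, all $T$ tests therefore pass once $b$ is large enough, and then $V_T=T(-G)_+$. Since $0\le V_T\le T|G|$, dominated convergence gives $\mathbb E[V_T]\to\eta T$ as $b\to\infty$. Fix $b$ with $\mathbb E[V_T]\ge2\eta T/3$.

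Let $U$ be either $V_T$ or $W_T$, so that $\mathbb E[U]\ge2\eta T/3$. Each of the $T$ summands of $U$ has second moment at most $\mathbb E[G^2]<1$, by the conditional Jensen inequality in the case of $W_T$. Hence $\mathbb E[U^2]\le T^2$. If $\Pr(A)\ge1-\delta$, Cauchy–Schwarz gives

$$\mathbb E[U\mathbf 1_A]\ \ge\ \mathbb E[U]-T\sqrt\delta\ \ge\ \eta T/3.$$

By (6), this exceeds the right side of (3). ∎
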